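\documentclass[journal,letterpaper]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Nau}{\mathcal{N}}
\newcommand{\Uau}{\mathcal{U}}
\newcommand{\Fau}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Linearithmic Time Algorithm with $O(\log T\log\log T)$ Regret Per Switch for Mixable Losses, and Matching Black-Box Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much computation is needed to turn a static learner with $O(\log T)$ regret under a mixable loss into a learner that tracks a switching competitor. With $K$ calls to the static learner per round, the best known regret per switch is $O(\nu\log T)$, where $\nu=\log T/\log K$. We give a randomized algorithm that replaces $\nu$ by $1+\log\nu$. In particular, $O(T\log T)$ calls in total give regret $O(\log T\log\log T)$ on every interval, with high probability, for every individual sequence. The classical bound at this cost is $O(\log^2T)$. The algorithm needs the static learner to report the best loss in hindsight to within its regret bound, as Bayesian mixtures and the aggregating algorithm do. We then prove that the factor $1+\log\nu$ is optimal among all black-box reductions, and that the factor $\nu$ is optimal among deterministic ones. Hence logarithmic regret per switch requires $T^{\Omega(1)}$ calls per round.
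\end{abstract}

\section{Introduction}
Many methods for source coding, regression and portfolio selection are designed to match one fixed strategy \cite{cesa}. The usual way to adapt them to changing data is to run several copies with different start times and mix the results. This paper asks how small the regret of such a construction can be for a given amount of computation.

\subsection{Online Learning}
In round $t=1,\ldots,T$, the learner sees side information $x_t$ and chooses an estimation $\theta_t$. It then sees an outcome $y_t$ and pays $l(\theta_t,y_t)\in(-\infty,\infty]$. Time-varying losses are included by letting $y_t$ be the loss function itself. The data are arbitrary, but do not depend on the learner's random choices. The horizon $T\geq2$ is known, logarithms are natural, and $(s,t]$ denotes the rounds $s+1,\ldots,t$.

\subsection{Mixable Losses}
\begin{definition}[\cite{vovk}]\label{def:mix}
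The loss is $\alpha$-mixable if there is a rule $F$ such that, for all estimations $\theta_i$ and probabilities $P_i$, the estimation $\hat\theta=F(\{\theta_i,P_i\}_i)$ satisfies
\[
e^{-\alpha l(\hat\theta,y)}\geq\sum_iP_ie^{-\alpha l(\theta_i,y)}\quad\text{for all }y.
\]
\end{definition}
The log-loss, the bounded square loss and all exp-concave losses are mixable. We multiply the loss by $\alpha$ and take $\alpha=1$ from now on.

\subsection{Regret Against a Switching Oracle}
Let $\Uau$ be a class of experts, each of which maps side information to estimations. Fixed estimations are the special case of constant maps. The regret on an interval is the learner's loss there minus the loss of the best expert there. The switching regret $R_{T,S}$ compares the learner with an oracle that cuts the horizon into at most $S$ segments and uses the best expert on each. A bound $R\geq0$ on every interval implies $R_{T,S}\leq SR$.

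\subsection{Trading Computation for Switching Regret}
Suppose that a base algorithm has static regret $O(\log T)$. Starting a copy in every round gives $O(\log T)$ regret per switch in quadratic time \cite{willems,shamir,hazan2009}, and this order of regret is optimal \cite{merhav}. Keeping $O(\log T)$ copies on a geometric schedule gives $O(\log^2T)$ \cite{krom,hazan2009}. The latter is still the bound quoted for efficient reductions in recent work \cite{assos}.

Gy\"orgy, Linder and Lugosi \cite{gyorgy} interpolated between the two. With $K\geq\log^2T$ copies, their regret per switch is $O(\nu\log T)$, where
\begin{equation}
\nu\triangleq\frac{\log T}{\log K}.
\end{equation}
Gokcesu and Gokcesu \cite{gokcesu}, whose paper is our starting point, sought the best of both ends. They obtained $(\log T)^{1+o(1)}$ regret per switch with $T^{o(1)}$ copies. Lu and Hazan \cite{lu} used only $O(\log\log T)$ copies at the price of polynomial regret, and showed limits of the recursion that is used to analyze such schedules.

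All of these guarantees come from schedules that are fixed in advance. At polylogarithmic cost, none of them is better than $\log^2T/\log\log T$ per switch. We know of no earlier lower bound that applies to general reductions.

\subsection{Contributions and Organization}
We improve the excess factor $\nu$ exponentially and prove that no reduction does better. Table~\ref{tab} gives a summary.

\begin{table}[t]
\centering
\caption{Regret per switch with $K\geq\log^2T$ calls per round}\label{tab}
\begin{tabular}{lcc}
\toprule
Reductions & Known \cite{gyorgy} & This paper\\
\midrule
Deterministic & $O(\nu\log T)$ & $\Theta(\nu\log T)$\\
Randomized & $O(\nu\log T)$ & $\Theta((1+\log\nu)\log T)$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Problem Description}
Section~\ref{sec:pre} defines black-box reductions and states the main theorem.
\subsubsection{Algorithmic Framework}
Section~\ref{sec:frame} recalls a standard mixture and the known trade-off.
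\subsubsection{Algorithm Design}
Section~\ref{sec:des} gives the new algorithm. Its start times depend on the data, and its copies have random lifetimes.
\subsubsection{Lower Bounds}
Section~\ref{sec:hard} builds a family of hard instances. Sections~\ref{sec:det} and~\ref{sec:rand} use it against deterministic and randomized reductions.
\subsubsection{Necessity of the Ingredients}
The algorithm estimates the best loss in hindsight and rereads old data. Section~\ref{sec:nec} shows that the factor $\nu$ returns if either ability is removed.
\subsubsection{Conclusion}
Section~\ref{sec:con} discusses the scope of the results.

\section{Problem Description}\label{sec:pre}
\subsection{Base Algorithm for the Static Problem}
A \emph{list} $\sigma$ is a finite sequence of rounds of the data, in any order and possibly with repetitions. Let
\[
L^*(\sigma)\triangleq\inf_{u\in\Uau}\sum_{t\in\sigma}l(u(x_t),y_t),
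\]
which we assume to be finite. For $s\leq r\leq t$, we have
\begin{equation}\label{eq:super}
L^*(s,t]\geq L^*(s,r]+L^*(r,t].
\end{equation}
So the regret of any learner on an interval is at most the sum of its regrets on the pieces of a partition.

The base algorithm is deterministic. After it has been fed the rounds of $\sigma$, it responds to side information $x$ with an estimation $A(\sigma,x)$. Let $L_A(\sigma)$ be its total loss when it is run along $\sigma$. The following assumptions concern all lists of length at most $T$.

\begin{assumption}\label{ass:reg}
$L_A(\sigma)\leq L^*(\sigma)+B$ for a known $B\geq0$.
\end{assumption}
\begin{assumption}\label{ass:score}
After it has been fed $\sigma$, the base algorithm reports a \emph{score} $V(\sigma)$ with $L^*(\sigma)\leq V(\sigma)\leq L^*(\sigma)+B$.
\end{assumption}

Assumption~\ref{ass:score} is not made in \cite{gyorgy,gokcesu}. The standard method for mixable losses satisfies it at no extra cost.

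\begin{example}\label{ex:aa}
The aggregating algorithm \cite{vovk} with prior $\pi$ maintains the normalizer
\[
V(\sigma)=-\log\int e^{-\sum_{t\in\sigma}l(u(x_t),y_t)}\,d\pi(u).
\]
Both $L_A$ and $L^*$ are at most $V$, and the usual regret bounds are proved by showing $V\leq L^*+B$. This gives $B=\log N$ for $N$ experts, however the sum over them is computed. It gives $B=O(d\log T)$ for exp-concave losses on a convex body in $\mathbb{R}^d$ \cite{hazan2007}. Under the log-loss, $V$ is the code length of the Bayesian mixture.
\end{example}
\begin{example}
If $|L_A(\sigma)-L^*(\sigma)|\leq B/2$ for all lists, then $V=L_A+B/2$ is a score.
\end{example}

\subsection{The Dynamic Problem and Its Optimal Trade-Off}
An \emph{instance} consists of a mixable loss, a class, a base algorithm and the data.

\begin{definition}\label{def:red}
A \emph{reduction} is a learner that knows $T$, $B$, $l$ and $F$, and has access to $\Uau$ and $A$ only through calls. A \emph{call} $(\sigma,t)$ names a past or current round $t$ and a list $\sigma$ that is empty or was built earlier. It returns $A(\sigma,x_t)$. If $y_t$ has been revealed, it also builds the extended list $\sigma t$ and returns its score. The reduction has \emph{cost} $K$ if its expected number of calls is at most $KT$ on every instance.
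\end{definition}

Thus a reduction may start, pause and clone copies, and may feed them old data in any order. Its memory and its other computations are not limited. Running one copy costs two calls per round.

\begin{theorem}\label{thm:main}
Let $T$ be sufficiently large, $B=4\log T$, $2\leq S\leq\sqrt T$ and $\log^2T\leq K\leq T$. Consider the worst case of $\E R_{T,S}$ over instances that satisfy Assumptions~\ref{ass:reg} and~\ref{ass:score}. Its smallest possible value is
\begin{align*}
&\Theta\big(S\,(1+\log\nu)\log T\big)&&\text{for randomized reductions,}\\
&\Theta\big(S\,\nu\log T\big)&&\text{for deterministic reductions}
\end{align*}
of cost $K$. The implied constants are absolute.
\end{theorem}
\begin{proof}
For the upper bounds, apply Lemma~\ref{lem:cost} and Theorem~\ref{thm:upper} with a small constant multiple of $K$, and Lemma~\ref{lem:geo} with $g=\lfloor K^{1/3}\rfloor$. The lower bounds are Theorems~\ref{thm:rand} and~\ref{thm:det}.
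\end{proof}

\section{Algorithmic Framework}\label{sec:frame}
The two lemmas of this section are known in essence \cite{herbster,hazan2009,gyorgy}. We prove them in the form that we need.

\subsection{Mixture of Hyper-Experts}
Before round $t$, we choose a nonempty pool $\Nau_t$ of at most $T+1$ hyper-experts with finite losses. They supply estimations $\theta_{i,t}$, and we play $\theta_t=F(\{\theta_{i,t},P_{i,t}\}_{i\in\Nau_t})$. The initial weights are uniform. After the round, we form the probabilities
\[
\widetilde P_{i,t}\propto P_{i,t}\,e^{-l(\theta_{i,t},y_t)},\qquad i\in\Nau_t.
\]
Each hyper-expert that stays in the pool keeps the weight $(1-1/T)\widetilde P_{i,t}$. All remaining weight is shared equally among the members of $\Nau_{t+1}$. This defines $P_{i,t+1}$.

\begin{lemma}\label{lem:mix}
If $i$ is in the pool throughout $(s,t]$, then the loss of the mixture on $(s,t]$ exceeds that of $i$ by at most $\gamma\triangleq1+2\log(T+1)$.
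\end{lemma}
\begin{proof}
The shared weight is at least $1/T$, so $P_{i,s+1}\geq(T+1)^{-2}$. By mixability, $\widetilde P_{i,r}\geq P_{i,r}e^{l(\theta_r,y_r)-l(\theta_{i,r},y_r)}$ in every round $r$. If $X$ is the excess loss, then
\[
1\geq\widetilde P_{i,t}\geq(T+1)^{-2}(1-1/T)^{T-1}e^X\geq e^{X-\gamma}.\qedhere
\]
\end{proof}

\emph{Copy $s$} is the base algorithm run on the rounds $s+1,s+2,\ldots$ in order. If it is in the pool throughout $(s,t]$, then the regret of the mixture on $(s,t]$ is at most
\begin{equation}\label{eq:Lambda}
\Lambda\triangleq B+\gamma.
\end{equation}

\subsection{The Reference Predictor}
For an integer $g\geq2$, let $w_g(s)$ be the largest power of $g$ that divides $s$, with $w_g(0)=\infty$. Put $M_g=\lfloor\log_gT\rfloor+1$.

\begin{lemma}\label{lem:geo}
Keep each copy $s$ in the pool during $(s,s+(g-1)w_g(s)]$. Then the pool has at most $1+(g-1)M_g$ members, and the regret on every interval is at most $M_g\Lambda$.
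\end{lemma}
\begin{proof}
For each finite value of $w_g$, at most $g-1$ copies are present. Given $(s,t]$, follow copy $s$ up to the next multiple of $gw_g(s)$, and repeat from there until $t$ is reached. If $s=0$, follow copy $0$ throughout. Each step increases $w_g$, so there are at most $M_g$ pieces. Apply \eqref{eq:super} and \eqref{eq:Lambda}.
\end{proof}

The \emph{reference} is this mixture for $g=2$. Write $w=w_2$ and $M=M_2$, let $L_{\rm ref}$ be the loss of the reference, and let
\[
\rho(s,t)\triangleq L_{\rm ref}(s,t]-L^*(s,t],\qquad\rho(s,s)=0.
\]
We use three properties of $\rho$:
\begin{align}
\rho(s,t)&\leq\rho(s,r)+\rho(r,t)&&\text{if }s\leq r\leq t,\label{eq:sub}\\
\rho(s,t)&\leq\Lambda&&\text{if }s\leq t\leq s+w(s),\label{eq:short}\\
\rho(s,t)&\leq M\Lambda&&\text{if }s\leq t.\label{eq:long}
\end{align}

\section{Linearithmic Complexity Algorithm with $O(\log T\log\log T)$ Regret Per Switch}\label{sec:des}
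We monitor the regret of the reference at several thresholds, and mark the times at which each threshold is crossed. If an interval has few marks for the highest threshold, we can afford to follow the copies that start at them. If it has many, then two adjacent thresholds have comparable numbers of marks. In that case, randomly retained copies beat the reference so often that their gains cancel its whole regret \eqref{eq:long}.

The ingredients have precedents. The marks resemble likelihood ratio alarms in change detection \cite{lorden} and checkpoints in sliding-window algorithms \cite{braverman}. Pruning that depends on the data or on chance has been used in probabilistic settings \cite{shamir,fearnhead}, and randomly scheduled copies are used for non-stationary bandits \cite{wei}. Randomly sampled pools also appear in learning with bounded memory \cite{peng}. The new step is the counting argument across thresholds.

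\subsection{Hyper-Expert Scheme Design}
Fix an integer $K\geq256M$. Let $J$ be the least nonnegative integer with
\begin{equation}\label{eq:J}
K^{2(5/4)^J}>T.
\end{equation}
Then $J\leq1+\log_{5/4}\max\{1,\nu\}$. There are levels $j=0,\ldots,J$, with thresholds $\tau_j=5j\Lambda$.

\subsubsection{Backward Scans}
After round $c$, feed the rounds $c,c-1,\ldots,c-w(c)+1$, in this order, to a fresh run of the base algorithm. For each $s$ with $c-w(c)\leq s<c$, this yields
\[
\hat\rho(s,c)\triangleq L_{\rm ref}(s,c]-V(c,c-1,\ldots,s+1).
\]
Since $L^*$ does not depend on the order of a list,
\begin{equation}\label{eq:hat}
\rho(s,c)-B\leq\hat\rho(s,c)\leq\rho(s,c).
\end{equation}

\subsubsection{Marks}
Time $0$ is a $j$-mark for every level $j$. Let $a$ be the latest $j$-mark before $c$. Time $c$ becomes a $j$-mark if
\[
\hat\rho(s,c)\geq\tau_j\ \text{ for some $s$ with }\max\{a,c-w(c)\}\leq s<c.
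\]
The marks are determined by the data and involve no randomness.

\subsubsection{Lifetimes}
Each $j$-mark $r$ receives a lifetime $\xi\geq1$. Level $j$ \emph{holds} copy $r$ in round $t>r$ if fewer than $\xi$ $j$-marks lie strictly between $r$ and $t$.
\begin{itemize}
\item For $j<J$, the lifetimes are independent, with $\Prb(\xi\geq k)=k^{-2}$ for $k=1,2,\ldots$.
\item The $J$-marks are numbered $0,1,2,\ldots$. The lifetime is $K^2$ if the number is divisible by $K$, and $K$ otherwise.
\end{itemize}

\subsubsection{Output}
We play a second mixture of the kind in Lemma~\ref{lem:mix}. Its pool consists of the reference and of all copies held by at least one level.

\subsection{Complexity}
\begin{lemma}\label{lem:cost}
The expected numbers of calls, loss evaluations and arithmetic operations are $O(KT)$. In each round, $F$ is applied twice, to $O(K)$ estimations in expectation.
\end{lemma}
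\begin{proof}
The reference runs at most $M+1$ copies. The scans use $\sum_{c\leq T}w(c)\leq MT$ calls. A level holds the copy of its $k$th most recent mark exactly when that mark has $\xi\geq k$. Hence level $J$ holds at most $2K$ copies, and each other level holds at most $\sum_kk^{-2}<2$ in expectation. Once the running maximum of $\hat\rho(\cdot,c)$ along a scan is stored, each level needs one comparison. Finally, $J=O(K)$.
\end{proof}

\subsection{Regret Analysis}
The scans inspect only some intervals. The first lemma shows that this loses only an additive term.

\begin{lemma}\label{lem:quiet}
If no $j$-mark lies strictly between $s$ and $t$, then $\rho(s,t)\leq\tau_j+2\Lambda$.
\end{lemma}
\begin{proof}
By \eqref{eq:short}, we may assume $0<s<t$. Let $c$ maximize $w$ on $\{s,\ldots,t-1\}$. Both $c-w(c)$ and $c+w(c)$ have a larger value of $w$ than $c$, so $c-w(c)<s$ and $c+w(c)\geq t$. Thus $\rho(c,t)\leq\Lambda$ by \eqref{eq:short}, which settles the case $c=s$.

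If $c>s$, then $c$ is not a $j$-mark, and the latest $j$-mark before $c$ is at most $s$. So $s$ was tested at time $c$, and $\hat\rho(s,c)<\tau_j$. By \eqref{eq:hat}, $\rho(s,c)\leq\tau_j+B$. Now use \eqref{eq:sub}.
\end{proof}

\begin{lemma}\label{lem:gain}
Let $a<c$ be consecutive $(j+1)$-marks. There is a $j$-mark $r$ with $a<r<c$ and $\rho(r,c)\geq3\Lambda$.
\end{lemma}
\begin{proof}
By the marking rule and \eqref{eq:hat}, some $s$ with $a\leq s<c$ has $\rho(s,c)\geq\tau_j+5\Lambda$. By Lemma~\ref{lem:quiet}, there are $j$-marks strictly between $s$ and $c$. Let $r$ be the first. The same lemma gives $\rho(s,r)\leq\tau_j+2\Lambda$, and \eqref{eq:sub} gives the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:reg} and~\ref{ass:score}, with probability at least $1-T^{-2}$, the regret on every interval is at most
\[
5(J+1)\big(B+1+2\log(T+1)\big).
\]
Moreover, $\E R_{T,S}\leq(5J+6)\Lambda S$ for every $S$.
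\end{theorem}
\begin{proof}
Fix an interval $(s,t]$, and let $n_j$ be the number of $j$-marks in $\{s,\ldots,t-1\}$.

\emph{Case 1: $n_J<K^2$.}
Let $r$ be the first of these $J$-marks, and let $r'\geq r$ be the first whose number is divisible by $K$. If either does not exist, set it equal to $t$.

On $(s,r]$, compare the mixture with the reference. By Lemmas~\ref{lem:mix} and~\ref{lem:quiet}, the regret there is at most $\tau_J+3\Lambda$. Fewer than $K$ $J$-marks lie strictly between $r$ and $r'$, so copy $r$ is held throughout $(r,r']$. Since $n_J<K^2$, copy $r'$ is held throughout $(r',t]$. Each of these two pieces has regret at most $\Lambda$. The total is at most $5(J+1)\Lambda$.

\emph{Case 2: $n_J\geq K^2$.}
Put $H_j=K^{2(5/4)^{J-j}}$. We have $n_J\geq H_J$, whereas $n_0\leq T<H_0$ by \eqref{eq:J}. So some $j<J$ has $n_j<H_j$ and $n_{j+1}\geq H_{j+1}$. For this $j$,
\begin{equation}\label{eq:pigeon}
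n_{j+1}\geq K^2\quad\text{and}\quad n_j\leq n_{j+1}^{5/4}.
\end{equation}

The $(j+1)$-marks in $\{s,\ldots,t-1\}$ form $q=n_{j+1}-1\geq n_{j+1}/2$ consecutive pairs $a_i<c_i$. Let $r_i$ be the $j$-mark that Lemma~\ref{lem:gain} provides for pair $i$. Let $k_i\geq1$ be the number of $j$-marks strictly between $a_i$ and $c_i$, so that $\sum_ik_i\leq n_j$. None of these quantities is random.

Call $i$ a \emph{success} if the lifetime of the $j$-mark $r_i$ is at least $k_i$. Successes are independent, because the $r_i$ are distinct. By convexity and \eqref{eq:pigeon}, their number $C$ satisfies
\[
\E C=\sum_{i=1}^qk_i^{-2}\geq\frac{q^3}{n_j^2}\geq\frac{\sqrt{n_{j+1}}}{8}\geq\frac K8\geq32M.
\]
The Chernoff bound $\Prb(C\leq\E C/2)\leq e^{-\E C/8}$ gives $\Prb(C<M)\leq e^{-4M}\leq T^{-4}$.

For a success $i$, copy $r_i$ is held throughout $(r_i,c_i]$. Our loss on that interval is therefore at most
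\[
L^*(r_i,c_i]+\Lambda\leq L_{\rm ref}(r_i,c_i]-2\Lambda.
\]
These $C$ intervals are disjoint. The rest of $(s,t]$ consists of at most $C+1$ intervals, and on each of them we lose at most $\gamma\leq\Lambda$ more than the reference. By \eqref{eq:long}, our regret on $(s,t]$ is at most
\[
\rho(s,t)-2C\Lambda+(C+1)\Lambda\leq(M+1-C)\Lambda.
\]
This is at most $\Lambda$ when $C\geq M$.

A union bound over at most $T^2$ intervals proves the first claim. On the exceptional event, Lemma~\ref{lem:mix} and \eqref{eq:long} still bound the regret on every interval by $(M+1)\Lambda$. Since $M+1\leq T^2$, the second claim follows.
\end{proof}

With $K=256M$, we obtain regret $O((B+\log T)\log\log T)$ on every interval from $O(T\log T)$ calls. As in \cite{gokcesu}, the bound can also be expressed through the average segment length.

\begin{corollary}\label{cor:TS}
Suppose that, for every $n\geq2$, both assumptions hold with $B=O(\log n)$ on lists of length at most $n$. Then one reduction of cost $O(\log T)$ achieves, for all $1\leq S\leq T$,
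\[
\E R_{T,S}=O\Big(S\log\frac{4T}S\,\log\log\frac{4T}S\Big).
\]
\end{corollary}
\begin{proof}
Let $T_k=\min\{2^{2^k},T\}$ for $k=0,1,\ldots$, up to the first $k$ with $T_k=T$. Predictor $k$ runs our algorithm with horizon $T_k$ and the least allowed $K$, and restarts every $T_k$ rounds. Its cost is $O(2^k)$, and these costs sum to $O(\log T)$. Combine the predictors by the aggregating algorithm with prior weights at least $2^{-k-1}$.

Take the first $k$ with $T_k\geq T/S$, so that $2^k=O(\log(4T/S))$. The restarts cut the segments of the oracle into at most $2S$ pieces. Each piece has expected regret $O((k+1)2^k)$, and the final aggregation adds at most $(k+1)\log2$.
\end{proof}

\section{Hard Instances for Reductions}\label{sec:hard}
In the rest of the paper, $T$ is sufficiently large, $\log T\leq K\leq T$ and $2\leq S\leq\sqrt T$. Oracle lower bounds for static regret were proved by Hazan and Koren \cite{koren}. In our setting the static problem is solved by the oracle, and the difficulty is to find a useful start time.

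\subsection{The Class of Experts}
We use the log-loss $l(p,y)=-\log p(y)$ on three letters, of which only $0$ and $1$ occur. An estimation is thus a nonnegative pair with $p(0)+p(1)\leq1$. The pair $(\frac12,\frac12)$ is called \emph{neutral}. The side information is $x_t=t$.

Put $b=\lceil\log_2T\rceil$, $\lambda=b\log2$ and $n=\lfloor T/b\rfloor$. Split the first $nb$ rounds into $n$ \emph{slots} of $b$ rounds, and let $Y_i\in\{0,1\}^b$ be the outcomes in slot $i$. An expert \emph{bets} on a word in a slot if it gives probability one to the successive bits of that word.

Let $\Gamma$ be a set of \emph{links} $(\beta,i)$ with $1\leq\beta<i\leq n$, containing at most one link for each $i$. The \emph{chain} founded at $\beta$ is $C_\beta=\{\beta\}\cup\{i:(\beta,i)\in\Gamma\}$. The \emph{span} of a set of slots is the smallest interval that contains it.

The class contains an expert $u_0$ that is always neutral. It also contains an expert $u_{\beta,i,k}$ for all $1\leq\beta\leq i\leq n$ and $k\in\{0,1\}^b$. This expert predicts $(0,0)$ before slot $\beta$. From slot $\beta$ on, it is neutral except for the following bets.
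\begin{itemize}
\item If $i=\beta$, it bets on $k\oplus Y_\beta\oplus Y_{i'}$ in every slot $i'\in C_\beta$.
\item If $i>\beta$ and $(\beta,i)\notin\Gamma$, it bets on $k$ in slot $i$.
\item If $(\beta,i)\in\Gamma$, it never bets.
\end{itemize}
Counted with multiplicity, there are $N=1+2^bn(n+1)/2\leq T^4$ experts. The base algorithm is their uniform Bayesian mixture. By Example~\ref{ex:aa}, both assumptions hold with $B=4\log T$.

The \emph{gain} of a learner in round $t$ is $\log(2p_t(y_t))$. Let $G_i\leq\lambda$ be its gain in slot $i$, and let $G$ be its total gain.

\begin{lemma}\label{lem:oracle}
If $S-1$ chains have disjoint spans and contain $m$ slots in total, then $R_{T,S}\geq m\lambda-G$.
\end{lemma}
\begin{proof}
The oracle starts with $u_0$. At the founder $\beta$ of each of these chains, it switches to $u_{\beta,\beta,Y_\beta}$. It gains $\lambda$ in each of the $m$ slots and $0$ elsewhere.
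\end{proof}

\subsection{What the Base Algorithm Reveals}
We give the reduction more power than Definition~\ref{def:red} does. A \emph{query} is any finite sequence $\sigma$ of pairs $(t,y)$, where $t$ is a past or current round and $y\in\{0,1\}$ need not be the true outcome. Its answer is
\[
Z(\sigma)=\sum_u\prod_{(t,y)\in\sigma}u(t)(y).
\]
The mixture predicts $y$ at $t$ with probability $Z(\sigma(t,y))/Z(\sigma)$, and its score is $-\log(Z(\sigma)/N)$. So three queries simulate a call. A query \emph{touches} the slots of its rounds, and its \emph{origin} is the earliest slot that it touches.

\begin{lemma}\label{lem:hide}
Deleting a link $(\beta,i)$ leaves $Z(\sigma)$ unchanged unless $\sigma$ touches slot $i$, touches another slot of $C_\beta$, and has origin at least $\beta$.
\end{lemma}
\begin{proof}
Only the two families $u_{\beta,\beta,\cdot}$ and $u_{\beta,i,\cdot}$ change, and they change only in slot $i$. If $\sigma$ touches a slot before $\beta$, both contribute zero. Suppose that $\sigma$ touches no such slot and no slot of $C_\beta\setminus\{i\}$. Then, on the rounds of $\sigma$, one family is neutral. The other bets once on every word in slot $i$ and is otherwise neutral. Deleting the link exchanges these two roles.
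\end{proof}

A query is made \emph{during slot $i$} if all earlier slots have been revealed and slot $i$ has not been fully revealed. Its \emph{blind answer} is the value of $Z$ for the link set $\Gamma_{<i}=\{(\beta,i')\in\Gamma:i'<i\}$. Blind answers are determined by $\Gamma_{<i}$ and $Y_1,\ldots,Y_{i-1}$.

\begin{corollary}\label{cor:blind}
During slot $i$, the true answer equals the blind answer, unless some $(\beta,i)$ is a link and the origin of the query lies in the span of $C_\beta\cap[1,i-1]$.
\end{corollary}
\begin{proof}
The query touches no slot after $i$. Use Lemma~\ref{lem:hide} to delete the links into later slots, and then the link into slot $i$.
\end{proof}

\section{Deterministic Reductions Cannot Improve on Fixed Schedules}\label{sec:det}
\begin{theorem}\label{thm:det}
For every deterministic reduction of cost $K$, some instance of Section~\ref{sec:hard} has $R_{T,S}=\Omega(S\nu\log T)$.
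\end{theorem}
\begin{proof}
Let $m=\lceil12Kb\rceil$. We build the instance slot by slot. In slot $i$, we simulate the reduction with blind answers, and in each round we choose an outcome to which it gives probability at most $\frac12$. We choose the outcomes after slot $n$ in the same way. The slot is \emph{cheap} if fewer than $m$ queries were made during it. After simulating the slot, we decide whether to add a link into it, using the following procedure.
\begin{itemize}
\item $\mathrm{Build}(1)$ waits for the next cheap slot $i$ and returns the chain $\{i\}$.
\item $\mathrm{Build}(h+1)$ runs $\mathrm{Build}(h)$ $m$ times in succession, which gives $m$ chains with disjoint spans. It then waits for the next cheap slot $i$. One of the $m$ spans contains the origin of no query made during slot $i$. The procedure links $i$ to the founder of that chain and returns the extended chain.
\end{itemize}
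$\mathrm{Build}(h)$ returns a chain of size $h$ and uses $1+m+\cdots+m^{h-1}\leq2m^{h-1}$ cheap slots. We run it $S-1$ times in succession with
\[
h=1+\big\lfloor\log_m(n/4S)\big\rfloor,
\]
stopping early if the slots run out.

By Corollary~\ref{cor:blind}, the simulation is the true run on the resulting instance. Hence $G\leq0$, and at most $3KT/m\leq n/2$ slots fail to be cheap. The procedures need at most $2Sm^{h-1}\leq n/2$ cheap slots, so they all finish. Lemma~\ref{lem:oracle} gives $R_{T,S}\geq(S-1)h\lambda$. Finally, $h=\Omega(\nu)$, because $\log(n/4S)=\Omega(\log T)$ and $\log m=O(\log K)$.
\end{proof}

\section{The Factor $1+\log\nu$ Is Optimal for Randomized Reductions}\label{sec:rand}
Against a randomized reduction, we cannot choose a chain that is being ignored. We choose it at random instead, and we let the branching grow doubly exponentially with the depth. The reduction then detects almost none of the links in time to profit from them.

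\begin{theorem}\label{thm:rand}
For every randomized reduction of cost $K$, some instance of Section~\ref{sec:hard} has $\E R_{T,S}=\Omega(S(1+\log\nu)\log T)$.
\end{theorem}
\begin{proof}
It suffices to prove the bound on average over a random instance.

\emph{Blocks.}
Let $\kappa$ be the least power of two that is at least $192Kb$. Let $n_0$ be the largest power of two that is at most $n/(S-1)$, so that $n_0\geq T/(4b(S-1))$. Put $n_h=n_0\kappa^{1-2^h}$, and let $D\geq0$ be the largest integer with $n_D\geq1$.

Take $S-1$ consecutive blocks of depth $0$. A block of depth $h$ has $n_h$ slots. If $h<D$, its first half is divided into $m_h=\kappa^{2^h}/2$ \emph{children}, which are blocks of depth $h+1$. Its second half is its \emph{tail}, and has $W_h=n_h/2$ slots. Distinct tails are disjoint, and
\begin{equation}\label{eq:Wm}
W_hm_h=n_0\kappa/4\qquad\text{for all }h<D.
\end{equation}

\emph{The random instance.}
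The outcomes are fair bits, and all random choices are independent. The founder of a block of depth $D$ is its first slot. A block of depth $h<D$ chooses a child uniformly and inherits that child's founder $\beta$. It also draws $\omega$ uniformly from $\{1,\ldots,2W_h\}$. If $\omega\leq W_h$, we add the link $(\beta,i)$, where $i$ is the $\omega$th slot of the tail. All earlier slots of $C_\beta$ then lie in the chosen child.

The chain of the founder of a depth $0$ block stays within that block and has expected size $1+D/2$. By Lemma~\ref{lem:oracle},
\begin{equation}\label{eq:lower}
\E R_{T,S}\geq(S-1)(1+D/2)\lambda-\E G.
\end{equation}

\emph{One slot.}
Fix a slot $i$. Let $\Fau_i$ consist of the random bits of the reduction, the words $Y_1,\ldots,Y_{i-1}$, and the choices of all blocks that end before $i$. If $i$ is the $v$th slot of a tail, include also whether that block has $\omega<v$ and, if so, its choices. Then $\Fau_i$ determines $\Gamma_{<i}$ and the run before slot $i$.

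Continue the run through slot $i$ with blind answers. Let $G_i^\circ$ be the gain of this continuation and $Q_i^\circ$ its number of queries. Both are functions of $\Fau_i$ and $Y_i$. Each bit of $Y_i$ is fair given $\Fau_i$ and the earlier bits, and these determine the blind estimation for it. Therefore
\begin{equation}\label{eq:mart}
\E\big[e^{G_i^\circ}\mid\Fau_i\big]\leq1.
\end{equation}

Let $E_i$ be the event that there is a link into slot $i$ and that some query of the blind continuation has its origin in the chosen child. Outside $E_i$, Corollary~\ref{cor:blind} gives $G_i=G_i^\circ\leq e^{G_i^\circ}-1$. On $E_i$, we still have $G_i\leq\lambda$. In both cases,
\begin{equation}\label{eq:slot}
G_i\leq e^{G_i^\circ}-1+(\lambda+1)\mathbf 1_{E_i}.
\end{equation}
By \eqref{eq:mart}, $\E G_i\leq2\lambda\Prb(E_i)$.

The event $E_i$ is possible only if $i$ is the $v$th slot of a tail, say of depth $h$, and $\omega\geq v$. Condition on such an $\Fau_i$. Then $\omega$ is uniform on $\{v,\ldots,2W_h\}$, the child is uniform, and these two choices and $Y_i$ are independent. The origin of a query lies in at most one child, so
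\[
\Prb(E_i\mid\Fau_i)\leq\frac{\E[Q_i^\circ\mid\Fau_i]}{m_h(2W_h-v+1)}.
\]
Let $Q_i$ be the true number of queries during slot $i$. It equals $Q_i^\circ$ when $\omega>v$, so
\[
\E[Q_i\mid\Fau_i]\geq\frac{2W_h-v}{2W_h-v+1}\,\E[Q_i^\circ\mid\Fau_i].
\]
Since $2W_h-v\geq W_h$, these two bounds and \eqref{eq:Wm} give $\Prb(E_i)\leq4\,\E Q_i/(n_0\kappa)$.

\emph{Summation.}
We have $\sum_i\E Q_i\leq3KT$. The outcomes after slot $n$ are independent of the class, so the expected gain on them is at most zero. Thus
\[
\E G\leq\frac{24\lambda KT}{n_0\kappa}\leq\frac{96\lambda Kb(S-1)}{\kappa}\leq\frac{(S-1)\lambda}2.
\]
By \eqref{eq:lower}, $\E R_{T,S}\geq(S-1)(D+1)\lambda/2$. The maximality of $D$ gives $2^{D+1}>\log n_0/\log\kappa=\Omega(\nu)$. Since also $D+1\geq1$, we have $D+1=\Omega(1+\log\nu)$.
\end{proof}

\begin{remark}
A reduction with $O(\log T)$ regret per switch must have $\nu=O(1)$, that is, cost $T^{\Omega(1)}$. At any polylogarithmic cost, the regret per switch is $\Omega(\log T\log\log T)$. Theorem~\ref{thm:upper} attains this order at cost $O(\log T)$.
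\end{remark}

\section{Both the Score and the Backward Scans Are Needed}\label{sec:nec}
A reduction is \emph{chronological} if, in each call $(\sigma,t)$, no round of $\sigma$ is later than $t$.

\begin{theorem}\label{thm:nec}
Let $B=4\log T$. A randomized reduction of cost $K$ has worst-case $\E R_{T,2}=\Omega(\nu\log T)$ in each of two cases:
\begin{enumerate}
\item[(i)] both assumptions hold, but the reduction is chronological;
\item[(ii)] only Assumption~\ref{ass:reg} holds, and no scores are returned.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m=\lceil512Kb^2\rceil$, and let $D\geq0$ be the largest integer with $4m^D\leq n$. Then $D\leq b$ and $D+1=\Omega(\nu)$. The outcomes are fair bits. Independently of them, we plant one chain $i_0<\cdots<i_D$. Its founder $i_0=\beta$ is uniform on $\{1,\ldots,\lfloor n/2\rfloor\}$. For $j\geq1$, the offsets $i_j-\beta$ are uniform on $\{m^j,\ldots,2m^j-1\}$, and all these choices are independent.

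A call $(\sigma,t)$ is a \emph{hit} if, for some $j\geq1$, round $t$ is in slot $i_j$ and the origin of $\sigma$ is in $[\beta,i_{j-1}]$. For a fixed call and a fixed $j$, at most $2m^{j-1}$ values of $\beta$ are compatible with the origin. Given $\beta$, the slot $i_j$ is the required one with probability at most $m^{-j}$. So a fixed call is a hit with probability at most
\begin{equation}\label{eq:hit}
\frac{2D}{m\lfloor n/2\rfloor}\leq\frac{8b^2}{mT}\leq\frac1{64KT}.
\end{equation}
In each case we define an instance, together with a \emph{null run} that is independent of the chain and makes the same calls as the true run up to and including the first hit.

\emph{Case (i).}
Use the instance of Section~\ref{sec:hard} with this chain. The null run uses $\Gamma=\emptyset$. By Lemma~\ref{lem:hide}, the answers to $(\sigma,t)$ can differ only if $\sigma t$ touches two slots of the chain and has origin at least $\beta$. Consider the shortest prefix of $\sigma t$ that touches two such slots. Since the list is in time order, the call that named the last round of this prefix was a hit.

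\emph{Case (ii).}
Use the class $\{u_0,u^*\}$ with $u^*=u_{\beta,\beta,Y_\beta}$. The base algorithm gives probability one to $y_t$ if $\sigma$ contains a round $t'\geq t$, or if $(\sigma,t)$ is a hit. Otherwise it is neutral. The null run uses only the first of these rules, which discloses no unrevealed outcome and defines a valid base algorithm for the class $\{u_0\}$.

We check Assumption~\ref{ass:reg}. The algorithm is never worse than $u_0$. The loss of $u^*$ is infinite on lists with origin before $\beta$. On any other list, the algorithm can lose to $u^*$ only in slots of the chain. Let $i_j$ be the first such slot to appear in the list. From then on, rounds in earlier slots of the chain and repeated rounds fall under the first rule. Rounds in later slots of the chain are hits. So at most $b$ rounds cost $\log2$ more than $u^*$, and the regret is at most $\lambda\leq B$.

\emph{The regret.}
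Let $E$ be the event that the true run contains a hit. By Markov's inequality, the true run makes more than $8KT$ calls with probability at most $\frac18$. By \eqref{eq:hit}, the first $8KT$ calls of the null run contain a hit with probability at most $\frac18$. Hence $\Prb(E)\leq\frac14$.

Condition on the chain. During a slot outside it, and after slot $n$, the answers depend only on revealed outcomes, so the expected gain is at most zero. In each of the $D+1$ slots of the chain, \eqref{eq:slot} holds with $E$ in place of $E_i$ and with $G_i^\circ$ the gain of the null run, for which $\E e^{G_i^\circ}\leq1$. Averaging over the chain gives $\E G\leq(D+1)\lambda/2$. The oracle of Lemma~\ref{lem:oracle} is available in both cases, so $\E R_{T,2}\geq(D+1)\lambda/2$.
\end{proof}

Lemma~\ref{lem:geo} matches both bounds, since its reduction is chronological and uses no scores.

\section{Conclusion}\label{sec:con}
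For mixable losses and a base algorithm with logarithmic regret and a score, the optimal regret per switch with $K$ calls per round is of order $(1+\log\nu)\log T$, where $\nu=\log T/\log K$. It is of order $\nu\log T$ if the reduction is deterministic, has no score, or feeds the data only in time order. The fixed schedules of \cite{gyorgy} are therefore optimal in their own model, and the logarithmic regret approached in \cite{gokcesu} cannot be reached by a general reduction at sub-polynomial cost.

Our algorithm stores the past data, its cost is amortized and in expectation, and its guarantee is for data that do not react to its random choices. Our lower bounds concern reductions that work for all classes of experts, and they use the log-loss with side information. They do not exclude better algorithms that exploit the structure of a particular loss or class.

\begin{thebibliography}{99}
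\bibitem{cesa} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{vovk} V. Vovk, ``A game of prediction with expert advice,'' \emph{J. Comput. Syst. Sci.}, vol.~56, 1998.
\bibitem{willems} F. M. J. Willems, ``Coding for a binary independent piecewise-identically-distributed source,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{shamir} G. I. Shamir and N. Merhav, ``Low-complexity sequential lossless coding for piecewise-stationary memoryless sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
\bibitem{hazan2009} E. Hazan and C. Seshadhri, ``Efficient learning algorithms for changing environments,'' in \emph{Proc. ICML}, 2009.
\bibitem{merhav} N. Merhav, ``On the minimum description length principle for sources with piecewise constant parameters,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{krom} F. Willems and M. Krom, ``Live-and-die coding for binary piecewise i.i.d. sources,'' in \emph{Proc. ISIT}, 1997.
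\bibitem{assos} A. Assos, A. Brahmbhatt, and E. Hazan, ``Tracking a small set of experts in online convex optimization,'' arXiv:2610.20416, 2026.
\bibitem{gyorgy} A. Gy\"orgy, T. Linder, and G. Lugosi, ``Efficient tracking of large classes of experts,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{gokcesu} K. Gokcesu and H. Gokcesu, ``Near-linear time algorithm with near-logarithmic regret per switch for mixable/exp-concave losses,'' arXiv:2109.13786, 2021.
\bibitem{lu} Z. Lu and E. Hazan, ``On the computational efficiency of adaptive and dynamic regret minimization,'' arXiv:2207.00646, 2022.
\bibitem{hazan2007} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Mach. Learn.}, vol.~69, 2007.
\bibitem{herbster} M. Herbster and M. K. Warmuth, ``Tracking the best expert,'' \emph{Mach. Learn.}, vol.~32, 1998.
\bibitem{lorden} G. Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, 1971.
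\bibitem{braverman} V. Braverman and R. Ostrovsky, ``Smooth histograms for sliding windows,'' in \emph{Proc. FOCS}, 2007.
\bibitem{fearnhead} P. Fearnhead and Z. Liu, ``On-line inference for multiple changepoint problems,'' \emph{J. R. Stat. Soc. B}, vol.~69, 2007.
\bibitem{wei} C.-Y. Wei and H. Luo, ``Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach,'' in \emph{Proc. COLT}, 2021.
\bibitem{peng} B. Peng and F. Zhang, ``Online prediction in sub-linear space,'' in \emph{Proc. SODA}, 2023.
\bibitem{koren} E. Hazan and T. Koren, ``The computational power of optimization in online learning,'' in \emph{Proc. STOC}, 2016.
\end{thebibliography}

\end{document}
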